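# Conditional Validity of Twice the Traditional Penalty in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Barron showed that in Gaussian linear regression twice the traditional penalty, plus terms controlled on the whole parameter space, is a two stage description length conditional on an initial sample. We determine which i.i.d. exponential families with a convex parameter set have this property. In dimension $d$, suppose some conditional penalty with uniformly bounded mean is codelength valid for some initial sample size. Then $2d+1$ initial observations give a two stage code for $N$ further ones, built from densities close to the family, whose penalty has mean at most $d\log N+C$ at every parameter. This happens exactly when small total variation balls have envelopes with uniformly bounded integrals. The coefficient $d$ cannot be lowered in general. Similarly, the minimax Kullback–Leibler prediction risk is finite at sample size $2d+1$ or at none, and some families need more than $d/3$ observations. The proofs give two further bounds with no regularity conditions. A finite Shtarkov integral implies regret at most $d\log N+O(1)$, and every exponential family with a convex parameter set has an estimator with Bhattacharyya risk at most $83d/(n-2d)$ for $n>2d$. We apply the results to the $l_0$ penalty.

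## I. Introduction

A penalized likelihood criterion is a description length when its minimum over the parameter satisfies Kraft's inequality as a function of the data. Barron, Huang, Li and Luo [2] verify this property by comparison with a two stage code on a countable set, which also leads to risk bounds of the kind in [3]. For $d$ parameters and $N$ observations the traditional penalty is $\frac d2\log N+O(1)$. The expansions behind it [5], [6] require compactness or a finite Jeffreys integral. On its whole parameter space even the normal location family has no valid constant penalty, because its Shtarkov integral [4] is infinite.

Chatterjee and Barron [1] overcame this in Gaussian linear regression. They condition on as many initial observations as there are explanatory variables, and they pay twice the traditional penalty. Their argument uses Gaussian integrals, and they note that the factor two can be reduced in that model. We show that an initial sample of order $d$ and a factor two suffice in every exponential family where conditioning can work at all, and that the factor two is sometimes necessary.

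Throughout, the observations are i.i.d. from a distribution $P_\theta$ with density
$$f_\theta(x)=\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad \theta\in\Theta\subset\mathbb R^d,$$
relative to a $\sigma$-finite measure $\mu$. The set $\Theta$ is any nonempty convex set on which $\psi$ is finite, for instance the whole natural parameter space. We assume no steepness or moments. Densities are extended to samples by multiplication. The data $Z$ consist of an initial sample $Z_{in}$ of size $m$ and a further sample $Z_f$ of size $N$.

We call a penalty *valid* if there is a conditional subprobability density $q$ such that, for all $\theta$ and all data,
$$-\log f_\theta(Z_f)+pen(\theta|Z_{in})\ \ge\ -\log q(Z_f|Z_{in}).\tag{1}$$
It is *two stage valid* if the right side can be taken to be $\inf_g\{-\log g(Z_f)+\mathcal L(g|Z_{in})\}$, where $g$ ranges over countably many single observation densities and $\sum_g e^{-\mathcal L(g|Z_{in})}\le1$. The *size* of a penalty is
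$$\sup_{\theta\in\Theta}\mathbb E_\theta\, pen(\theta|Z_{in}).$$
Finite size expresses control on the whole parameter space. The size also bounds the conditional redundancy of $q$.

By the $\varepsilon$-ball at $\theta$ we mean the set of $\theta'\in\Theta$ with total variation distance $TV(\theta,\theta')\le\varepsilon$. The deciding condition is local.

> **(E)** There are $\varepsilon>0$ and $K<\infty$ such that every $\varepsilon$-ball $A$ satisfies $\int\sup_{\theta\in A}f_\theta\,d\mu\le K$.

Our main result, Theorem II.3, is a dichotomy. If (E) fails, no valid penalty has finite size, however large $m$ is. If (E) holds, then $m=2d+1$ gives a two stage valid penalty of size at most $d\log N+C$. For products of Fisher's logarithmic series distribution this is optimal up to the additive constant. Condition (E) holds for every one parameter family and every family of log-concave densities. It fails for the densities $\exp(\text{quartic})$ on the line. Section III proves the corresponding dichotomy for expected redundancy, and Section IV treats the $l_0$ penalty.

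Besides [1], the closest work is that of Liang and Barron [7], who use invariance to find exact conditional minimax codes for location, scale and regression families. Conditional normalized maximum likelihood is developed in [8, Ch. 11]. The papers [9], [10], [11] study Shtarkov and Jeffreys integrals and their conditional versions, mainly in one dimension. We know of no earlier criterion for control on the whole parameter space in an arbitrary exponential family.

The code is centred at a preliminary estimator, whose risk bound (Theorem II.1) does not need (E). The general bounds we know for exponential families are of order $(d\log n)/n$ in squared Hellinger distance [12] and $\sqrt{d/n}$ in total variation [13]. Those results allow misspecification. For a correctly specified family we obtain order $d/n$ in the Bhattacharyya divergence
$$B(\theta,\theta')=-2\log\int\sqrt{f_\theta f_{\theta'}}\,d\mu=\psi(\theta)+\psi(\theta')-2\psi\Big(\frac{\theta+\theta'}2\Big).$$
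We will use the standard inequality $TV^2\le B$ and the identity
$$\log f_{(\theta+\theta')/2}=\tfrac12\log f_\theta+\tfrac12\log f_{\theta'}+\tfrac12B(\theta,\theta').\tag{2}$$

*Remark I.1.* Unlike [1], we let the densities $g$ lie outside the family. Each is within total variation $1/N$ of the members that it represents.

*Remark I.2.* Every $A\subset\Theta$ has a countable subset whose points $(\theta,\psi(\theta))$ are dense among those of $A$. Suprema of likelihoods can be taken over this subset, so they are measurable. Unless stated otherwise, $c$ and $C$ depend only on $d,\varepsilon,K$, and $C$ may change from line to line. We do not track their growth in $d$.

## II. Validity of the $d\log N$ penalty

The construction has three parts. The initial sample locates $\theta$ to within a Bhattacharyya divergence of bounded mean. A description of bounded mean length then names a small cell containing $\theta$. Finally, $d\log N+C$ nats name a density within the cell.

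### A. Estimation from the Initial Sample

We first need a substitute for a union bound over $\Theta$. Take $h>d$ independent blocks of observations from $P_{\theta^\star}$, and let $\ell_j$ be the log likelihood of block $j$. We claim that for $u\ge0$,
$$\mathbb P\{\exists\theta\in\Theta:\ \ell_j(\theta)-\ell_j(\theta^\star)>u\text{ for all }j\le h\}\le\binom hd e^{-(h-d)u}.\tag{3}$$

The proof is the support constraint argument for random convex programs [16]. By Remark I.2 and monotone convergence, it suffices to let $\theta$ range over the convex hull $\Pi$ of finitely many points of $\Theta$. Since $\psi$ is convex and lower semicontinuous, the sets
$$C_j=\{\theta\in\Pi:\ell_j(\theta)-\ell_j(\theta^\star)\ge u\}$$
are compact and convex. Suppose they intersect, and let $\theta^\circ$ be the point of least norm in their intersection.

The $C_j$ and the open ball $\{|\theta|<|\theta^\circ|\}$ have no common point. By Helly's theorem some $d+1$ of these sets have none, and the ball must be among them. Hence for some set $I$ of $d$ indices, $\theta^\circ$ is the point $\theta_I$ of least norm in $\bigcap_{j\in I}C_j$.

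For fixed $I$, the point $\theta_I$ depends only on the blocks in $I$. Given those blocks, the events $\{\theta_I\in C_j\}$ for $j\notin I$ are independent. Each has probability at most $e^{-u}$, because a likelihood ratio has mean one. Summing over $I$ proves (3).

Now take $n>2d$ observations and put $h=\min(2d,\lceil n/2\rceil)$, so that $h>d$. Form $2h-1$ blocks of size $b=\lfloor n/(2h-1)\rfloor$. In the manner of median of means tournaments [14], [15], define
$$\Lambda(\theta)=\sup_{\theta'\in\Theta}\ \operatorname*{median}_j\,[\ell_j(\theta')-\ell_j(\theta)]\ \ge0 .$$
If $\Lambda(\theta^\star)>u$, the event in (3) occurs for some $h$ of the blocks. Since $\binom{2h-1}h\binom hd\le8^{h-1}$, integration of the tail gives
$$\mathbb E\Lambda(\theta^\star)\le\frac{h\log8}{h-d}.$$
In particular $\Lambda$ is almost surely finite, and it is then continuous in $(\theta,\psi(\theta))$. Let $\tilde\theta$ be the first point of the countable set in Remark I.2 for which $\Lambda(\tilde\theta)\le\inf\Lambda+1$.

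Of any two parameters, one, say $\theta'$, has likelihood at least that of the other on at least $h$ blocks. On those blocks (2) shows that the midpoint exceeds $\theta$ in log likelihood by at least $bB(\theta,\theta')/2$. Thus
$$bB(\theta,\theta')\le2\max\{\Lambda(\theta),\Lambda(\theta')\},$$
and so $bB(\theta^\star,\tilde\theta)\le2\Lambda(\theta^\star)+2$.

If $h=2d$, then $b\ge n/(8d)$ and the risk is at most $(4\log8+2)8d/n\le83d/n$. Otherwise $n<4d$ and $h-d\ge(n-2d)/2$, and the risk is at most $21d/(n-2d)$. We have proved the following.

**Theorem II.1.** *For every exponential family with convex $\Theta\subset\mathbb R^d$ and every $n>2d$,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta B(\theta,\tilde\theta)\le\frac{83\,d}{n-2d}.$$

### B. Codelengths for Cells

In this subsection we use only the following condition, where $D$ is the Kullback–Leibler divergence. It follows from (E) by normalizing the envelope.

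> **(R)** There are $\varepsilon>0$ and $K<\infty$ such that every $\varepsilon$-ball $A$ has a density $q_A$ with $D(P_\theta\Vert q_A)\le K$ for all $\theta\in A$.

Let $\mathcal N\subset\Theta$ be a maximal set with pairwise total variation distances greater than $\varepsilon/3$. Partition $\Theta$ into cells $A_\gamma$, $\gamma\in\mathcal N$, with $TV(\theta,\gamma)\le\varepsilon/3$ on $A_\gamma$.

Each $\varepsilon$-ball contains a bounded number of points of $\mathcal N$. Indeed, take $J$ such points and choose $n$ with $83d/(n-2d)\le\varepsilon^2/72$. By Theorem II.1 and Markov's inequality, $\tilde\theta$ is within total variation $\varepsilon/6$ of the truth with probability at least $1/2$. It then identifies the true point among the $J$. By (R), the mutual information between that point and the $n$ observations is at most $nK$. Fano's inequality gives $\log J\le2nK+2\log2$. Write $J_0$ for the resulting bound on $J$.

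Convexity turns this local bound into a global one. Along a segment $\theta_u$, $0\le u\le1$, the function $\varphi(u)=\psi(\theta_u)$ is continuous and convex, and it is smooth on $(0,1)$. We have
$$B(\theta_u,\theta_v)=\int_u^v\min(w-u,v-w)\,\varphi''(w)\,dw .$$
Therefore the divergences across consecutive subintervals add up to at most the divergence across the whole segment.

Suppose $B(\theta,\theta')\le t$. Cut the segment between them each time the divergence from the previous cut reaches $\varepsilon^2/9$. This gives at most $1+9t/\varepsilon^2$ steps, each of total variation at most $\varepsilon/3$. The centres of the cells containing consecutive cuts are within $\varepsilon$ of each other. So at most $J_0^{\,1+9t/\varepsilon^2}$ cells meet $\{\theta':B(\theta,\theta')\le t\}$. In particular $\mathcal N$ is countable.

Put $t_\gamma(\theta)=\inf_{\theta'\in A_\gamma}B(\theta,\theta')$. Grouping the cells by the integer part of $t_\gamma(\theta)$, we find a constant $c$ such that
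$$\sum_{\gamma\in\mathcal N}e^{-c(1+t_\gamma(\theta))}\le1\qquad\text{for every }\theta\in\Theta.\tag{4}$$

### C. Codelengths within a Cell

Let $A\subset\Theta$ be any set whose envelope $F=\sup_{\theta\in A}f_\theta$ has integral at most $K$. We will divide $A$ into $O(N^d)$ pieces whose envelopes have integral at most $1+1/N$. A Taylor expansion is not available, since we have no control of the derivatives of $\psi$. Instead we eliminate $\psi$ by comparing two sample points, as is done in pairwise conditional likelihood [18].

We use the cutting theorem of Chazelle and Friedman [17]. Given finitely many hyperplanes and $r\ge1$, it covers $\mathbb R^d$ by at most $c_dr^d$ closed, possibly unbounded simplices. The interior of each simplex meets at most a fraction $1/r$ of the hyperplanes, and $c_d$ depends only on $d$.

Say that an affine function *crosses* a set if it takes both strict signs on it. After enlarging $c_d$, the theorem applies to any random affine function, and gives simplices that are each crossed with probability at most $1/r$. To see this, note that the crossing events form a Vapnik–Chervonenkis class. Some finite sample therefore approximates all their probabilities within $1/(2r)$, and we apply the theorem to that sample with $2r$.

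Draw $x,x'$ independently from the density proportional to $F$, and draw $U$ independently and uniformly from $(0,1)$. Put
$$r_\theta=f_\theta/F\le1,\qquad s_\theta(x,x')=\frac{r_\theta(x)}{r_\theta(x)+r_\theta(x')}.$$
The sign of $s_\theta-U$ is the sign of
$$\theta\cdot(T(x)-T(x'))-\log\frac{F(x)}{F(x')}-\log\frac U{1-U},$$
which is affine in $\theta$. Apply the cutting theorem to this random function, and let $A'$ be the part of $A$ in one simplex. The simplex is crossed whenever $U$ lies strictly between two values of $s_\theta$ on $A'$. Hence
$$\iint F(x)F(x')\sup_{\theta,\theta'\in A'}|s_\theta-s_{\theta'}|\,d\mu\,d\mu\le K^2/r.$$

Since densities integrate to one,
$$f_\theta(x)-f_{\theta'}(x)=\int[f_\theta(x)f_{\theta'}(x')-f_{\theta'}(x)f_\theta(x')]\,d\mu(x').$$
The integrand equals
$$F(x)F(x')\,[r_\theta(x)+r_\theta(x')]\,[r_{\theta'}(x)+r_{\theta'}(x')]\,(s_\theta-s_{\theta'}),$$
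and each square bracket is at most $2$. It follows that
$$\int\sup_{\theta,\theta'\in A'}|f_\theta-f_{\theta'}|\,d\mu\le4K^2/r.\tag{5}$$
Take $r=4K^2N$ and let $g$ be the normalized envelope of $A'$. Then $f_\theta\le(1+1/N)g$ on $A'$, which gives the next result.

**Theorem II.2.** *Suppose $\int\sup_{\theta\in A}f_\theta\,d\mu\le K$. For every $N\ge1$ there are at most $c_d(4K^2N)^d$ densities $g$ such that each $\theta\in A$ satisfies $f_\theta\le(1+1/N)g$ for one of them. In particular the minimax regret of $A$ satisfies*
$$\log\int\sup_{\theta\in A}f_\theta(Z_f)\,d\mu^N\le d\log N+d\log(4K^2)+\log c_d+1 .$$

*Remark II.1.* The proof does not use convexity. It also covers $N$ independent observations from different exponential families with a common parameter $\theta$, provided each envelope has integral at most $K$. Draw the index of an observation uniformly before drawing $x,x'$. The $N$ integrals in (5) then add up to at most one. Thus canonical regression with $K$ possible responses has a two stage code with penalty $d\log N+C$ for every design, with no initial sample. For related regret bounds in logistic regression see [19].

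### D. The Two Stage Codes

Assume (E). Apply Theorem II.2 to each cell. Describe $g$ by first naming its cell with $c(1+t_\gamma(\tilde\theta))$ nats, where $\tilde\theta$ is computed from $Z_{in}$, and then using a uniform code within the cell. Kraft's inequality holds by (4).

For $\theta\in A_\gamma$ we have $t_\gamma(\tilde\theta)\le B(\theta,\tilde\theta)$, and $f_\theta(Z_f)\le e\,g(Z_f)$ for one of the cell's densities. So
$$pen(\theta|Z_{in})=d\log N+C\,[1+B(\theta,\tilde\theta)]\tag{6}$$
is two stage valid. By Theorem II.1 its size is at most $d\log N+C$ whenever $m\ge2d+1$.

With a larger initial sample we can weight the cells by their likelihood, as in [1]. Define
$$M(Z_{in})=\sum_{\gamma\in\mathcal N}\ \sup_{\theta\in A_\gamma}f_\theta(Z_{in}).$$
We claim that there is $m_0=m_0(d,\varepsilon,K)$ such that for all $m\ge m_0$ and $\theta^\star\in\Theta$,
$$\mathbb E_{\theta^\star}\sqrt{M(Z_{in})/f_{\theta^\star}(Z_{in})}\le Cm^{d/2}.\tag{7}$$

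Fix a cell with envelope $F$ and put $t=t_\gamma(\theta^\star)$. Let $Y_j$ be the supremum over the cell of $\sqrt{f_\theta/f_{\theta^\star}}$ for a sample of size $j$, so that $\mathbb EY_j^2\le K^j$.

First take $j=d+1$. Let $H$ be the event that some $\theta$ in the cell has $f_\theta/f_{\theta^\star}>e^{-t/2}$ at every observation. On $H$, identity (2) shows that the midpoint of $\theta$ and $\theta^\star$ has log likelihood ratio greater than $t/4$ at every observation. Thus $\mathbb P(H)\le(d+1)e^{-t/4}$ by (3). Off $H$,
$$Y_{d+1}\le e^{-t/4}\sum_i\prod_{l\ne i}\sqrt{F(x_l)/f_{\theta^\star}(x_l)} .$$
Using the Cauchy–Schwarz inequality on $H$, we get $\mathbb EY_{d+1}\le Ce^{-t/8}$. This is at most $e^{-t/16}$ once $t$ exceeds a constant $t_0\ge1$.

For such a cell, splitting the sample into groups of $d+1$ gives
$$\mathbb EY_m\le K^{d/2}\exp\{-\lfloor m/(d+1)\rfloor\,t/16\}.$$
When $\lfloor m/(d+1)\rfloor\ge32c$, these bounds add up to at most $K^{d/2}$ by (4). There are at most $e^{c(1+t_0)}$ other cells, and each has $\mathbb EY_m\le(\mathbb EY_m^2)^{1/2}\le Cm^{d/2}$ by Theorem II.2. Subadditivity of the square root proves (7).

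Now give each cell a probability equal to its share of $M(Z_{in})$. This makes
$$pen(\theta|Z_{in})=d\log N+C+\log\frac{M(Z_{in})}{f_\theta(Z_{in})}\tag{8}$$
two stage valid. The penalty is infinite only on a null set. For $m=m_0$, Jensen's inequality and (7) bound its size by $d\log N+C$. With this penalty the left side of (1) is $-\log f_\theta(Z)$ plus a term free of $\theta$, so the procedure is ordinary maximum likelihood on the full sample.

### E. Necessity of the Condition and of the Factor Two

Suppose a valid penalty has size $V<\infty$ for some $m,N\ge1$. Integrating (1) in exponential form shows that the penalty is nonnegative. Fix $\theta$ and let $TV(\theta,\theta')\le1/(4m)$. The event $\{pen(\theta'|Z_{in})\le2V\}$ has probability at least $1/2$ under $\theta'$, and hence at least $1/4$ under $\theta$. Therefore
$$\mathbb E_\theta\,q(z|Z_{in})\ge\tfrac14e^{-2V}f_{\theta'}(z)\qquad\text{for all }z.$$
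The left side is a subprobability density that does not depend on $\theta'$. Integrating out all but one coordinate of $z$ gives (E) with $K=4e^{2V}$.

Next we bound the size from below. Averaging (1) over any prior shows that the size is at least
$$I(\theta;Z_f|Z_{in})\ge I(\theta;Z_f)-I(\theta;Z_{in}).\tag{9}$$
Consider the logarithmic series family,
$$P_\theta(x)=\frac{e^{\theta x}}{x\,W(\theta)},\quad x=1,2,\dots,\qquad W(\theta)=-\log(1-e^\theta),\quad\theta<0.$$
Let $j$ be uniform on $\{0,\dots,\lfloor N/m\rfloor\}$. Put $\tau_j=1+j/N$ and $\theta_j=-e^{-\lambda\tau_j}$, and let $\lambda\to\infty$. Then $W(\theta_j)\sim\lambda\tau_j$. Summing the harmonic series shows that $\lambda^{-1}\log X$ converges in law to the uniform distribution on $[0,\tau_j]$.

Let $j_1$ be the last index. Since $P_{\theta_j}/P_{\theta_{j_1}}\le W(\theta_{j_1})/W(\theta_0)$,
$$\limsup I(j;Z_{in})\le m\log(1+1/m)\le1 .$$
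Let $\hat\jmath$ be the least index for which $\lambda^{-1}\log X\le\tau_{\hat\jmath}$ holds throughout $Z_f$, or $j_1$ if there is none. In the limit $\hat\jmath\le j$, and for $1\le l\le j$,
$$\mathbb P(j-\hat\jmath\ge l\mid j)=(\tau_{j-l}/\tau_j)^N\le e^{-l/2}.$$
So the limit of $j-\hat\jmath$ is a nonnegative integer variable with mean less than $2$. By comparison with the geometric distribution, its entropy is less than $2$. Hence $\liminf I(j;Z_f)\ge\log(N/m)-2$, and (9) bounds the size below by $\log(N/m)-3$. For a product of $d$ such families we use independent priors, and the informations add.

We collect the results of the last two subsections.

**Theorem II.3.** *For an exponential family with convex $\Theta\subset\mathbb R^d$, the following are equivalent.*

1. *For some $m,N\ge1$ there is a valid penalty of finite size.*
2. *Condition (E) holds.*
3. *There is $C$ such that, for all $m\ge2d+1$ and $N\ge1$, a penalty of the form (6) is two stage valid and has size at most $d\log N+C$.*
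4. *There are $m_0$ and $C$ such that, for $m=m_0$ and all $N\ge1$, a penalty of the form (8) is two stage valid and has size at most $d\log N+C$.*

*The constants depend only on $d,\varepsilon,K$. The product of $d$ logarithmic series families satisfies (E), and for it every valid penalty has size at least $d\log(N/m)-3d$.*

The next remark verifies (E) for this product.

*Remark II.2.* Every one parameter family satisfies (E) with $\varepsilon=1/4$ and $K=3$, so for $d=1$ the constants in the theorem are absolute. Indeed, for $a\le\theta\le b$ the density $f_\theta$ is a normalized weighted geometric mean of $f_a$ and $f_b$. Hence
$$f_\theta\le\max(f_a,f_b)\Big/\int\min(f_a,f_b)\,d\mu .$$
The right side has integral at most $3$ when $TV(a,b)\le1/2$, and we let $a,b$ exhaust the ball. Condition (E) passes to subfamilies. It also passes to finite products, because total variation decreases under marginalization. It therefore holds for i.i.d. replications of any canonical generalized linear model with a fixed design.

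*Remark II.3.* If all the $P_\theta$ have log-concave densities on $\mathbb R^k$, then (E) holds with $\varepsilon=1/2$ and $K$ depending only on $k$. This includes Gaussian graphical models.

We use the fact that a log-concave density with mean zero and identity covariance is at most $C_ke^{-|x|/C_k}$ [20]. Standardize the centre of the ball. By Chebyshev's inequality, under any member of the ball each unit linear statistic lies in $[-2,2]$ with probability at least $1/4$. The density bound for $k=1$ then bounds its variance above. Exchanging the two distributions bounds the variance below, and Chebyshev's inequality then bounds the mean. So all densities in the ball obey one exponential bound.

*Remark II.4.* We may use normalized maximum likelihood within each cell in place of Theorem II.2. Under (E) this gives a valid penalty whose size is at most $C$ plus the largest minimax regret of an $\varepsilon$-ball. So whenever $\frac d2\log N+O(1)$ holds uniformly on small balls, it holds conditionally on all of $\Theta$. The logarithmic series shows that an open natural parameter space is not enough for this.

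## III. Validity on Average

Inequality (1) concerns every $Z_f$. We now ask only for bounded expected redundancy. Let
$$R(m)=\inf_q\sup_{\theta\in\Theta}\mathbb E_\theta D\big(P_\theta\,\Vert\,q(\cdot|Z_{in})\big)$$
be the minimax risk of predicting one observation from $m$ others.

Suppose $q$ has risk at most $V$ everywhere, and let $TV(\theta,\theta')\le1/(4m)$. As before, the event $H=\{D(P_{\theta'}\Vert q(\cdot|Z_{in}))\le2V\}$ has probability at least $1/4$ under $\theta$. The density $\bar q=\mathbb E_\theta q(\cdot|Z_{in})$ is at least $\frac14\mathbb E_\theta[q(\cdot|Z_{in})\mid H]$. By convexity, $D(P_{\theta'}\Vert\bar q)\le2V+\log4$. Thus (R) holds.

Conversely, assume (R), and let $q_\gamma$ be the density it provides for the ball at $\gamma$. By (4), the mixture $\sum_\gamma e^{-c(1+t_\gamma(\tilde\theta))}q_\gamma$ has mass at most one. After normalization, its divergence from $P_\theta$ is at most $K+c(1+B(\theta,\tilde\theta))$. Theorem II.1 gives $R(2d+1)<\infty$.

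### A. A Family in which Conditioning Never Works

Take $T(x)=(x,x^2,x^3,x^4)$ with Lebesgue measure on the line and $\theta_4<0$. For $a\in[1,2]$ consider the member proportional to
$$\exp\{-\lambda x^2(x-a)^2/a^2-\kappa x^2/a^2\}.$$
By Laplace's method, as $\lambda\to\infty$ its total variation distance from
$$(1-\delta)N(0,\tfrac1{2\lambda})+\delta N(a,\tfrac1{2\lambda}),\qquad\delta=1/(1+e^\kappa),$$
tends to zero.

Given $\varepsilon$, choose $\kappa$ so that $\delta<\varepsilon$, and take $J$ distinct values of $a$ with disjoint neighbourhoods. For large $\lambda$ the $J$ distributions lie in one $\varepsilon$-ball, and each gives its own neighbourhood mass at least $\delta/2$. Any density $q$ gives one of the neighbourhoods mass at most $1/J$. The corresponding divergence is at least $(\delta/2)\log J-\log2$. Since $J$ is arbitrary, both (R) and (E) fail.

### B. A Family that Needs Order $d$ Observations

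Fix $k\ge1$ and put $\beta=1/(4k)$. In this subsection constants depend only on $k$. Let $a$ be a polynomial of degree less than $k$, and let $v$ be a polynomial of degree at most $2k-2$ that is positive on $[0,1]$. An observation $(u,t,y)$ is generated as follows:

- $u\in[0,1]$ has density proportional to $v(u)^{-\beta}$;
- given $u$, the variable $t$ is gamma with shape $\beta$ and rate $v(u)$;
- given both, $y$ is $N(a(u),1/(2t))$.

With $b=a^2+v$, the joint density is proportional to
$$t^{\beta-1/2}e^{-ty^2}\exp\{2ty\,a(u)-t\,b(u)\}.$$
This is an exponential family in the coefficients of $(a,b)$. Its dimension is $d=3k-1$, and its parameter set $\{b>a^2\text{ on }[0,1]\}$ is convex.

Let $m<k$. Fix $v=1$ and give the coefficients of $a$ the prior $N(0,\sigma^2I)$. The Bayes prediction risk is $\frac12\mathbb E\log(1+2t\Sigma)$, where $\Sigma$ is the posterior variance of $a(u)$ at the new point. Now $\Sigma/\sigma^2$ is at least the squared distance from $(1,u,\dots,u^{k-1})$ to the span of the $m$ corresponding initial vectors. This distance is almost surely positive, by the Vandermonde determinant. Letting $\sigma\to\infty$ gives $R(m)=\infty$.

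It remains to verify (R). We use Remez's inequality [21]: a polynomial $w$ of degree at most $r$ satisfies
$$\sup_{[0,1]}|w|\le(4/|G|)^r\sup_G|w|$$
for every $G\subset[0,1]$ of Lebesgue measure $|G|>0$.

Write $v=sw$ with $\sup_{[0,1]} w=1$. Then $|\{w\le\eta\}|\le4\eta^{1/(2k-1)}$, so $\int w^{-2\beta}\le C$. Since $\int w^{-\beta}\ge1$, the density of $u$ is bounded in $L^2$, and $\mathbb E|\log w(u)|\le C$. The variable $tsw(u)$ has a fixed gamma distribution, so $\mathbb E|\log(ts)|\le C$ at every parameter.

The maps $(u,t,y)\mapsto(u,s_0t,(y-a_0(u))/\sqrt{s_0})$ preserve the family. We may therefore assume that the centre of a ball of radius $1/2$ has $a=0$ and $s=1$. Let $(a,sw)$ be any member of the ball.

For a large constant $C_1$, the event $\{|\log t|\le C_1,\ |y|\le C_1\}$ has probability at least $7/8$ under the centre, and hence at least $3/8$ under this member. The event $\{|\log(ts)|\le C_1,\ \sqrt t\,|y-a(u)|\le C_1\}$ has probability at least $7/8$ under the member. Both therefore occur with probability at least $1/4$.

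It follows that $|\log s|\le2C_1$, and that $|a(u)|\le C$ on a set of values of $u$ with probability at least $1/4$. By the $L^2$ bound this set has Lebesgue measure at least $1/C$. Remez's inequality gives $\sup_{[0,1]}|a|\le C$.

Finally, let $q$ make $u$, $\log t$ and $y$ independent, with uniform, Laplace and Cauchy distributions. In these coordinates the member's expected log density is at most $C+\frac12\mathbb E\log t$. Also
$$-\mathbb E\log q\le C+\mathbb E|\log t|+\mathbb E\log(1+y^2).$$
Both bounds are uniform over the ball, which proves (R).

**Theorem III.1.** *For an exponential family with convex $\Theta\subset\mathbb R^d$, either $R(2d+1)<\infty$ or $R(m)=\infty$ for every $m$. The first case occurs exactly when (R) holds. The quartic family is in the second case. For every $k\ge1$ there is a family in the first case with $d=3k-1$ and $R(k-1)=\infty$.*

*Remark III.1.* The largest finite initial sample size needed for bounded expected redundancy is thus of exact order $d$. We do not know whether order $d$ is also needed among families that satisfy the stronger condition (E).

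## IV. Validity of the $l_0$ penalty in Exponential Families

Now let the family have $p$ statistics and a convex parameter set $\Theta\subset\mathbb R^p$. Write $S(\theta)$ for the support of $\theta$ and $k(\theta)=|S(\theta)|$. The parameters supported in $S$ form an exponential family $\Theta_S$ with $|S|$ statistics and a convex parameter set. Fix $s\ge1$. Assume that (E) holds, with the same $\varepsilon$ and $K$, in every nonempty $\Theta_S$ with $|S|\le2s$. Constants in this section depend only on $s,\varepsilon,K$.

To encode with $k(\theta)\le s$, describe $k$ with $\log(s+1)$ nats and the support with $\log\binom pk$ nats. Then use the code behind (6) in $\Theta_S$, with its own estimator $\tilde\theta_S$. For $m\ge2s+1$ this gives the two stage valid penalty
$$pen(\theta|Z_{in})=k(\theta)\log N+\log\binom p{k(\theta)}+C\,[1+B(\theta,\tilde\theta_{S(\theta)})].\tag{10}$$

For the risk bound, let $Z$ have $n$ observations from $P_{\theta^\star}$, where $k^\star=k(\theta^\star)\le s$. Use the deterministic penalty
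$$pen(\theta)=2k(\theta)\log n+4\log\binom p{k(\theta)}.\tag{11}$$
Let $M_S$ be the sum $M$ of Section II-D for the family $\Theta_{S\cup S(\theta^\star)}$. If $S(\theta)=S$, the midpoint of $\theta$ and $\theta^\star$ belongs to this family. So (2) gives
$$nB(\theta^\star,\theta)+\log\frac{f_\theta(Z)}{f_{\theta^\star}(Z)}\le2\log\frac{M_S(Z)}{f_{\theta^\star}(Z)}.$$
Let $\Delta$ be the supremum over $k(\theta)\le s$ of the left side minus $pen(\theta)$. Once $n$ is large enough for (7) to hold in all dimensions up to $2s$,
$$\mathbb Ee^{\Delta/4}\le\sum_{|S|\le s}Cn^{(|S|+k^\star)/2}\,n^{-|S|/2}\binom p{|S|}^{-1}\le C(s+1)\,n^{k^\star/2}.$$
Jensen's inequality gives $\mathbb E\Delta\le2k^\star\log n+C$. Evaluating at the penalized likelihood estimator and rearranging gives the risk bound below.

**Theorem IV.1.** *Suppose (E) holds with the same $\varepsilon,K$ in every nonempty $\Theta_S$ with $|S|\le2s$. There are $C$ and $n_0$, depending only on $s,\varepsilon,K$, with the following properties.*

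1. *For $m\ge2s+1$, the penalty (10) is two stage valid on $\{\theta\in\Theta:k(\theta)\le s\}$. Its mean under $\theta$ is at most $k(\theta)\log N+\log\binom p{k(\theta)}+C$.*
2. *Let $n\ge n_0$ and $k^\star\le s$. Let $\hat\theta$ minimize $-\log f_\theta(Z)+pen(\theta)$ over the same set to within one nat, with the penalty (11). Then*
$$\mathbb EB(\theta^\star,\hat\theta)\le\frac1n\,\mathbb E\inf_{k(\theta)\le s}\Big[\log\frac{f_{\theta^\star}(Z)}{f_\theta(Z)}+pen(\theta)\Big]+\frac{2k^\star\log n+C}n .$$

*Remark IV.1.* Taking $\theta=\theta^\star$ bounds the risk by $[4k^\star\log n+4\log\binom p{k^\star}+C]/n$, whatever the magnitude of the coordinates of $\theta^\star$.

*Remark IV.2.* The initial sample size in part 1 depends on $s$ and not on $p$. If $T(x)=x$ and $\mu$ is a probability measure with a log-concave density on $\mathbb R^p$, the coordinates in $S$ are sufficient for $\Theta_S$ and have log-concave densities. By Remark II.3, $C$ and $n_0$ then depend on $s$ alone.
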